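\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rp}{\mathbb{R}_+}
\newcommand{\cone}{\mathrm{cone}}

\title{Beyond Power Diagrams: The Degree of a Cell Complex, with Applications to Information Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A cell complex is a power diagram when its cells are the regions on which one of several affine functions is largest. We ask how far a complex can be from having this form, measured by the degree of the polynomials that must replace the affine functions. In information elicitation, this degree is the number of independent observations needed to pose a multiple-choice question truthfully.

For $k$ cells in $\reals^d$ with $L$-bit coefficients, we show that the worst-case degree is $k^{\Theta(d)}L$. The upper bound always holds. The lower bound holds for $d\ge8$, $k\ge C^d$ and $L\ge Cd\log k$, and it is superpolynomial in the input size. The growth comes entirely from ties: if spurious ties are tolerated on a null set, degree $(kd)^{O(1)}L$ suffices. The factor $L$ is needed in both settings, already for $17$ cells in $\reals^3$.
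\end{abstract}

\section{Introduction and Background}

A power diagram divides space according to which of finitely many affine functions is largest~\cite{aur-power}. In information elicitation, these diagrams are the multiple-choice questions that can be posed truthfully when the payment depends on one observed outcome~\cite{fk,ls}. Borgwardt and Frongillo~\cite{bf} gave a linear program that detects whether a polyhedral cell complex, possibly in a restricted domain, is a power diagram. We study the complexes that their program rejects, and ask by how much such a complex can miss. A payment that depends on $m$ independent outcomes has an expected value of degree $m$ in the distribution~\cite{cfmw}, so the natural measure is a degree.

\begin{definition}[Cell Complex]\label{def:complex}
Let $D\subseteq\reals^d$ be a polyhedron. A \emph{cell complex} in $D$ is a list $P=(P_1,\dots,P_k)$, $k\ge2$, of $d$-dimensional polyhedra with disjoint interiors and union $D$, such that $P_i\cap P_j$ is a facet of both cells whenever it has dimension $d-1$. It has \emph{bit length} at most $L\ge1$ if each cell is described by linear inequalities whose coefficients and right-hand sides are integers in $[-2^L,2^L]$.
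\end{definition}

\begin{definition}[Degree]\label{def:degree}
A vector $q=(q_1,\dots,q_k)$ of real polynomials \emph{fits} $P$ if $q_i\ge q_j$ on $P_i$ for all $i,j$. It \emph{represents} $P$ if also $q_i>q_j$ on $P_i\setminus P_j$, that is, if
\[
P_i=\{x\in D: q_i(x)\ge q_j(x)\ \forall j\}\qquad\text{for all } i.
\]
The \emph{degree} $\deg P$ is the least degree of a vector that represents $P$. The \emph{generic degree} $\deg^*P$ is the least degree of a vector of pairwise distinct polynomials that fits $P$.
\end{definition}

Three remarks put these definitions in context. First, $\deg P=1$ if and only if $P$ is a power diagram restricted to $D$. Second, $\deg^*P\le\deg P$, and the two notions differ only in that the generic one allows extra ties on a null set. Third, the facet condition in Definition~\ref{def:complex} cannot be dropped. If $P_i\cap P_j$ spans a hyperplane $H$, then $q_i=q_j$ on all of $H$, so a representation forces $P_i\cap H=P_j\cap H$.

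In Section~\ref{sec:upper}, we prove that every cell complex satisfies
\[
\deg^*P\le (kd)^{O(1)}L\qquad\text{and}\qquad \deg P\le k^{2d}(kd)^{O(1)}L .
\]
In Section~\ref{sec:lower}, we construct complexes with $\deg P\ge k^{\Omega(d)}L$. Section~\ref{sec:applications} translates these bounds into numbers of observations, and Section~\ref{sec:conclusion} lists the parameter ranges that remain open.

\section{Upper Bounds by Rational Approximation}\label{sec:upper}

Our subject is the following quantitative form of power diagram detection.

\begin{problem}[Degree of a Cell Complex]\label{problem}
Let $P$ range over the cell complexes in dimension $d$ with at most $k$ cells and bit length at most $L$.
\emph{Determine:} How large can $\deg P$ and $\deg^*P$ be?
\end{problem}

Degree one is well understood~\cite{aur-criterion,bf,rybnikov}. For higher degree, the closest work is that of Casalaina-Martin, Frongillo, Morgan and Waggoner~\cite{cfmw}. They show that a partition is elicitable with $m$ observations exactly when it is induced by a Voronoi diagram in the space of distributions on $m$-tuples. Bourne, Buze, Gallou\"et and M\'erigot~\cite{bbgm} call such partitions polynomial diagrams and fit them numerically to images. Neither paper bounds the degree that a given complex requires.

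Our main analytic ingredient is Newman's rational approximation of the sign function~\cite{newman}. Combining such approximations and clearing denominators is an idea of Beigel, Reingold and Spielman~\cite{brs}. It has been used to separate polyhedral classes by polynomials when the classes have a positive margin~\cite{bpstwz,ks}. Those bounds diverge as the margin tends to zero, and they do not apply here because our cells touch.

We use three tools. The first replaces the missing margin by a relative one. Let $C_i\subseteq\reals^{d+1}$ be the closed cone over $P_i\times\{1\}$. These cones decompose a convex cone and inherit the facet condition. We write $[k]=\{1,\dots,k\}$.

\begin{lemma}\label{lem:cut}
There are nonzero linear forms $\ell_{ab}=-\ell_{ba}$ for $a\neq b$, and a number $\kappa\ge2$ with $\log\kappa=O(d^3(L+\log d))$, such that:
\begin{enumerate}
\item[(a)] $\ell_{ab}$ vanishes on $C_a\cap C_b$ and is positive on $C_a\setminus C_b$;
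\item[(b)] for every $x\in C_i\setminus C_j$ there is a set $T\subseteq[k]$ with $i\in T$, $j\notin T$, and
\[
\ell_{ab}(x)\ge \ell_{ij}(x)/\kappa\qquad\text{for all } a\in T,\ b\notin T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any two cones that contain a point $x$ are joined by a chain of cones containing $x$ in which neighbors share a facet: follow a generic segment in a small ball around $x$. Hence the minimal face containing $x$ is the same in all of these cones. Taking $x$ in the relative interior of $C_a\cap C_b$ shows that $C_a\cap C_b$ is a face of both. Two polyhedral cones that meet in a common face are separated by a hyperplane meeting each of them in exactly that face~\cite[Section~1.2]{fulton}. This gives a real form satisfying (a).

By Cramer's rule, $C_a$ is generated by a finite set $G_a$ of integer vectors whose entries have $O(d(L+\log d))$ bits. Consider the system $\ell(v)\ge1$ for $v\in G_a\setminus C_b$, $\ell(v)\le-1$ for $v\in G_b\setminus C_a$, and $\ell(v)=0$ for the other $v\in G_a\cup G_b$. It is feasible, so by Cramer's rule it has an integer solution $\ell_{ab}$ with $O(d^2(L+\log d))$ bits. This solution satisfies (a).

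Let $B$ be the largest value of any $|\ell_{ab}|$ on $G_1\cup\dots\cup G_k$. Put $\beta=2(d+1)B$ and $\kappa=\beta^{d+1}$. Given $x\in C_i\setminus C_j$, use Carath\'eodory's theorem to write $x=\sum_{s=1}^{d+1}\lambda_sv_s$ with $v_s\in G_i$ and $\lambda_1\ge\dots\ge\lambda_{d+1}\ge\lambda_{d+2}:=0$. Let $s$ be the first index with $v_s\notin C_j$. Then $\ell_{ij}(x)\le\beta\lambda_s/2$. Let $r\ge s$ be the first index with $\lambda_{r+1}\le\lambda_r/\beta$, so that $\lambda_r\ge\lambda_s/\beta^d$.

Take $T=\{a: v_1,\dots,v_r\in C_a\}$. For $a\in T$ and $b\notin T$, the integers $\ell_{ab}(v_1),\dots,\ell_{ab}(v_r)$ are nonnegative and not all zero. Therefore
\[
\ell_{ab}(x)\ge\lambda_r-(d+1)B\lambda_{r+1}\ge\lambda_r/2\ge\ell_{ij}(x)/\kappa ,
\]
which is (b). \qed
\end{proof}

A direct use of Newman's approximation would now cost a factor $\log^2\kappa$ in the degree. The second tool lowers this cost to $\log\kappa$. It rescales a list of numbers so that ratios of size up to $\kappa$ become bounded independently of $\kappa$.

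\begin{lemma}\label{lem:compress}
Let $S=\lceil\log_2\kappa\rceil$, and for $z\in(\reals\setminus\{0\})^p$ let $\Delta(z)=\prod_{e\ne f}\prod_{s=0}^S(z_f^2+4^sz_e^2)$. There are functions $\sigma_1,\dots,\sigma_p$ of $z$, homogeneous of degree one, such that each $\Delta\sigma_e$ is a polynomial, $\sigma_e/z_e\ge1$, and
\[
|z_f|\ge|z_e|/\kappa\quad\Longrightarrow\quad|\sigma_f|\ge|\sigma_e|/(16\,p!) .
\]
\end{lemma}

\begin{proof}
Consider the odd function $\varphi(t)=\frac14\sum_{s=0}^S 2^st/(1+4^st^2)$. Comparison with two geometric series gives $\varphi(t)\le\min(1,2^St)$ for $t>0$. For $0<t\le1$, the last term with $2^st\le1$ gives $\varphi(t)\ge\min(1,2^St)/16$. Define
\[
\sigma_e=\sum z_{f_r}\prod_{s=1}^r\varphi(z_{f_{s-1}}/z_{f_s}),
\]
where the sum runs over all sequences $e=f_0,f_1,\dots,f_r$ of distinct indices, $r\ge0$. There are at most $p!$ terms, each has the sign of $z_e$, and one equals $z_e$. The polynomial $\Delta$ clears every denominator.

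Suppose that $|z_f|\ge|z_e|/\kappa$. Let $f_0,\dots,f_r$ give the term of $\sigma_e$ with the largest absolute value $\omega\ge|\sigma_e|/p!$. If $|z_{f_r}|\le|z_f|$, then $|\sigma_f|\ge|z_f|\ge\omega$. Otherwise let $s$ be least such that $|z_{f_s}|,\dots,|z_{f_r}|$ all exceed $|z_f|$, and consider the term of $\sigma_f$ given by $f,f_s,\dots,f_r$. Its first factor has absolute value $\varphi(|z_f/z_{f_s}|)$. This is at least $1/16$ if $s=0$. If $s>0$, it is at least $\varphi(|z_{f_{s-1}}/z_{f_s}|)/16$, because $|z_{f_{s-1}}|\le|z_f|$. Since $|\varphi|\le1$, the term has absolute value at least $\omega/16$. \qed
\end{proof}

The third tool turns pairwise comparisons into scores. Let $E$ be the set of unordered pairs in $[k]$. For $X\subsetneq E$, call a nonempty proper subset $T\subset[k]$ \emph{admissible} if it separates no pair in $X$.

\begin{lemma}\label{lem:scores}
There is $m_0=k^{O(1)}\log\kappa$ with the following property. For each $X\subsetneq E$ there are a constant $\gamma>0$ and homogeneous polynomials $Q^X_1,\dots,Q^X_k$, of one odd degree $m\le m_0$, in the variables $z_{ab}=-z_{ba}$ with $ab\notin X$, such that:
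\begin{enumerate}
\item[(a)] $Q^X_i=Q^X_j$ whenever $ij\in X$;
\item[(b)] if $\mu=\min|z_{ab}|>0$, and some admissible $T$ with $i\in T$, $j\notin T$ has $z_{ab}\ge z_{ij}/\kappa>0$ for all $a\in T$, $b\notin T$, then $Q^X_i-Q^X_j\ge\gamma\mu^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=|E\setminus X|$. Apply Lemma~\ref{lem:compress} to the variables $z_{ab}$ with $a<b$, and set $\sigma_{ba}=-\sigma_{ab}$. Put $\theta=4^{-p}/(16\,p!)$, and choose $\eta=2^{-r}$ with $2^kp\,\eta\le\theta/2$ and $r=O(k^2\log k)$. Following Newman, let
\[
N(t)=\prod_{s=-r}^r(t+2^s)^r,\qquad h(t)=\frac{t^2}{1+t^2}\cdot\frac{N(t)^2}{N(t)^2+N(-t)^2}.
\]
The denominator of $h$ has no real zero, $0\le h\le1$, and $h(t)\ge1/4$ for $t\ge1$. Moreover,
\begin{equation}\label{eq:h}
h(-t)\le\eta t\qquad\text{for all } t>0 .
\end{equation}
For $t\le\eta$ or $t\ge1/\eta$, this follows from $h(-t)\le\min(1,t^2)$. In between, some $2^s$ is within a factor two of $t$, so $h(-t)\le9^{-r}\le\eta^2\le\eta t$.

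For admissible $T$, with complement $\bar T$, let $H_T(t)=\prod_{a\in T,\,b\notin T}h(\sigma_{ab}/t)$. Define
\[
g_j=\sum_{\text{admissible }T\ni j}\ \sum_{e\notin X}\sigma_e\bigl(H_T(\sigma_e)-H_{\bar T}(\sigma_e)\bigr).
\]
Since $H_T(-t)=H_{\bar T}(t)$, we have
\[
g_i-g_j=2\sum_{\substack{\text{admissible }T\\ i\in T,\ j\notin T}}\ \sum_{e\notin X}|\sigma_e|\bigl(H_T(|\sigma_e|)-H_{\bar T}(|\sigma_e|)\bigr).
\]
This sum is empty if $ij\in X$. In the situation of (b), Eq.~\eqref{eq:h} bounds each of the at most $2^kp$ subtracted terms by $|\sigma_e|\,h(-\sigma_{ij}/|\sigma_e|)\le\eta\sigma_{ij}$. For the set $T$ in (b), let $t$ be the least $\sigma_{ab}$ with $a\in T$, $b\notin T$. Lemma~\ref{lem:compress} gives $t\ge\sigma_{ij}/(16\,p!)$, so $tH_T(t)\ge\theta\sigma_{ij}$. Hence $g_i-g_j\ge\theta\sigma_{ij}\ge\theta\mu$.

Finally we clear denominators. The polynomials $w_e=\Delta\sigma_e$ have degree $O(p^2\log\kappa)$ and satisfy $|w_e|\ge\mu^{\deg w_e}$. Each $h(\sigma_{ab}/\sigma_e)$ is a quotient of two binary forms in $(w_{ab},w_e)$ of the same even degree $O(r^2)$, with positive definite denominator. Multiply every $g_j$ by $\Delta$ and by all $2p^2$ of these denominators, and call the result $Q_j^X$. The multiplier is homogeneous of even degree $m-1\le k^{O(1)}\log\kappa$, and it is at least a positive constant times $\mu^{m-1}$. \qed
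\end{proof}

These tools bound the generic degree at once.

\begin{theorem}\label{thm:generic}
Every cell complex satisfies $\deg^*P\le(kd)^{O(1)}L$.
\end{theorem}

\begin{proof}
Take $X=\emptyset$ in Lemma~\ref{lem:scores} and substitute $z_{ab}=\ell_{ab}(x,1)$. By Lemma~\ref{lem:cut}, the resulting polynomials satisfy $q_i>q_j$, for $j\ne i$, at every point of $P_i$ outside the hyperplanes $\ell_{ab}=0$. So they are distinct, and they fit $P$ by continuity. \qed
\end{proof}

This vector need not represent $P$, since all its entries may vanish where the cleared denominators do. We remove these ties one codimension at a time.

\begin{theorem}\label{thm:exact}
Every cell complex satisfies $\deg P\le k^{2d}(kd)^{O(1)}L$.
\end{theorem}

\begin{proof}
We work on the unit sphere of $\reals^{d+1}$. Constants may depend on $P$ but not on the point $x$, and they do not affect any degree. Let $r\le d+1$ be the dimension of the span of the forms $\ell_e$, $e\in E$. For $1\le c\le r$, let $\rho_c(x)$ be the least $t\ge0$ such that the forms with $|\ell_e(x)|\le t$ span a space of dimension at least $c$. Fix $A\ge1$ such that $|\ell_e|\le A\max_{f\in I}|\ell_f|$ whenever $\ell_e$ lies in the span of $\{\ell_f:f\in I\}$. A \emph{flat of rank $c$} is the set of all $e\in E$ whose forms lie in a given $c$-dimensional space spanned by some of the forms.

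Put $M_c=k^{2c}m_0$. For $c=0,\dots,r-1$ we construct a vector $q^c$ of odd polynomials of degree at most $M_c$, and a constant $\gamma_c>0$, with
\begin{equation}\label{eq:gap}
q^c_i-q^c_j\ge\gamma_c\min(\ell_{ij},\rho_{c+1})^{M_c}\qquad\text{on unit vectors of } C_i .
\end{equation}
Here and below, the exponent in such a lower bound may be raised at the expense of the constant, because the base is bounded. We substitute $z_{ab}=\ell_{ab}$ throughout. For $c=0$, the vector $Q^\emptyset$ works by Lemmas~\ref{lem:cut} and~\ref{lem:scores} and continuity. For $c\ge1$, let
\[
q^c=q^{c-1}+\varepsilon\sum_{X\text{ flat of rank }c}Q^X\prod_{e\notin X}\ell_e^{2M_{c-1}} .
\]
Its degree is at most $k(k-1)M_{c-1}+m_0\le M_c$.

Fix a unit vector $x\in C_i$ and $j\ne i$. Write $\mu_X=\min_{e\notin X}|\ell_e(x)|$ and $\nu_X=\max_{e\in X}|\ell_e(x)|$. A flat containing $ij$ contributes nothing to $q_i^c-q_j^c$. For the other flats $\mu_X\le\ell_{ij}$, and there are two cases.

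If $\mu_X>\kappa\nu_X$, call $X$ \emph{sharp}. Then $x\notin C_j$, and every pair separated by the set $T$ of Lemma~\ref{lem:cut} has $|\ell_{ab}|>\nu_X$. So $T$ is admissible, and $X$ contributes at least a positive constant times $\varepsilon\mu_X^{M_c}$.

If $\mu_X\le\kappa\nu_X$, then $\mu_X\le\kappa A\rho_c$. Indeed, if $\mu_X>\rho_c$, then the forms with $|\ell_e|\le\rho_c$ all belong to $X$ and span its space, so $\nu_X\le A\rho_c$. Thus the contribution of $X$ has absolute value $O(\varepsilon\min(\ell_{ij},\rho_c)^{M_{c-1}})$.

For small $\varepsilon$, independent of $x$, the difference $q^c_i-q^c_j$ is therefore at least $\frac12\gamma_{c-1}\min(\ell_{ij},\rho_c)^{M_{c-1}}$ plus the contributions of the sharp flats. If $\min(\ell_{ij},\rho_{c+1})\le\kappa A\rho_c$, the first summand gives Eq.~\eqref{eq:gap}. Otherwise $\rho_{c+1}>\rho_c$, so the forms with $|\ell_e|\le\rho_c$ span a flat $X$ of rank exactly $c$. It has $\nu_X\le A\rho_c$ and $\mu_X\ge\rho_{c+1}$. Hence $ij\notin X$ and $X$ is sharp, and its contribution gives Eq.~\eqref{eq:gap}.

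Since $\ell_{ij}\le A\rho_r$, the case $c=r-1\le d$ shows that $q_i^c-q_j^c$ is nonnegative on the unit vectors of $C_i$, and positive on those outside $C_j$. Multiply the homogeneous parts of $q^c$ by powers of $\|x\|^2$ to give them one common odd degree. This changes nothing on the sphere and extends the inequalities to the cones. Setting the last coordinate to $1$ yields a representation of degree at most $k^{2d}m_0$. \qed
\end{proof}

\section{Lower Bounds by Stacking Fans}\label{sec:lower}

The proof of Theorem~\ref{thm:exact} multiplies the degree in every codimension. We now show that this growth is unavoidable. We build a chain of subspaces along which the polynomials of neighboring cells must agree to higher and higher order. The effect resembles the supersmoothness of splines~\cite{sorokina}, but it also relies on the inequalities in Definition~\ref{def:degree}.

A \emph{fan} is a cell complex in a whole vector space whose cells are cones. To verify the facet condition, it suffices to check that every facet of every cell lies in a single other cell. Two operations preserve fans:
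\begin{itemize}
\item \emph{Starring} a cell at an interior point $v$ replaces it by the cones $W+\rp v$ over its facets $W$.
\item \emph{Fusing} replaces two cells $W+\rp v$ and $W+\rp v'$ with common facet $W$ by their union, provided that a positive combination of $v$ and $v'$ lies in the relative interior of $W$. The union is then convex, and its facets are the remaining facets of the two cells.
\end{itemize}

We say that $q$ \emph{fits a fan near $0$} if the inequalities hold in some neighborhood of the origin. The \emph{order} of a polynomial is the least degree of its monomials, and is infinite for the zero polynomial. If a polynomial of order at least $m$ is nonnegative on a cone near $0$, then its homogeneous part of degree $m$ is nonnegative on the whole cone. We call $q$ \emph{$M$-flat at} a cell $F$ if, for each cell $F'$ sharing a facet with $F$, the $M$-th power of the linear form of that facet divides $q_F-q_{F'}$.

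\begin{definition}[Block]
A \emph{block} is a fan $\Lambda$ together with cells $K,B$ and a vector $b$, where $K$ has a simplicial facet, $b\in\mathrm{int}\,K$, and $-b\in B$. It \emph{turns $M$ into $M'$} if $s^{M'}$ divides $(q_K-q_B)(sb)$ for every $q$ that fits $\Lambda$ near $0$ and is $M$-flat at $K$.
\end{definition}

Our first block converts bit length into order of vanishing. Its analysis uses the integral estimate behind Newman's lower bound~\cite{newman}. Sherstov~\cite{sherstov} also derives degree lower bounds from rational approximation, for intersections of halfspaces.

\begin{lemma}\label{lem:bits}
For each integer $R\ge2$ there is a block in $\reals^3$, with $17$ cells and bit length $O(\log R)$, such that $q_K-q_B$ has order at least $10^{-4}\ln R$ whenever $q$ fits near $0$. In particular, it turns $0$ into $\lceil10^{-4}\ln R\rceil$.
\end{lemma}

\begin{proof}
Start from the eight octants, and read indices modulo $3$. For each $i$, star the two octants with $y_i\ge0\ge y_{i-1}$ at the points with $y_i=1$, $y_{i-1}=-1$, $y_{i+1}=\pm R$. Then fuse the two new cones along the common facet of these octants. We obtain $2+18-3=17$ cells, among them
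\[
A_i=\{y:\ |y_{i+1}|\le Ry_i,\ \ |y_{i+1}|\le-Ry_{i-1}\},\qquad i=1,2,3 .
\]
Take $K=A_1$, $B=A_2$ and $b=(1,-1,-1)$.

Let $m$ be the least order among the three differences $q_{A_i}-q_{A_{i+1}}$, which we may assume is finite. Let $f_1,f_2,f_3$ be their parts of degree $m$. These sum to zero and are not all zero, and $f_i\ge0$ on $A_i$ while $f_i\le0$ on $A_{i+1}$. Group monomials by the parities of their exponents to write $f_i=\sum_\chi f_{i,\chi}$. Here $\chi$ runs over the eight characters of $\{\pm1\}^3$, and $f_{i,\chi}(sy)=\chi(s)f_{i,\chi}(y)$ for each sign change $s$.

Fix $y\in[1,R]^3$ at which some of these $24$ components is nonzero. Let $u=f_{i,\chi}$ have the largest absolute value $U$ at $y$. We claim that some component $v$ with a different character has $|v(y)|\ge U/14$.

Suppose not. As the $f_i$ sum to zero, $|f_{i',\chi}(y)|\ge U/2$ for some $i'\neq i$. So the sign patterns $s\mapsto\mathrm{sign}\,f_i(sy)$ and $s\mapsto\mathrm{sign}\,f_{i'}(sy)$ each equal $\chi$ or $-\chi$. Now $sy\in A_i$ when $(s_i,s_{i-1})=(1,-1)$, so $\chi$ does not depend on $s_{i+1}$. Likewise $sy\in A_{i+1}$ when $(s_{i+1},s_i)=(1,-1)$, so $\chi$ does not depend on $s_{i-1}$. The signs in these two cases differ, so $\chi(s)=s_i$. In the same way $\chi(s)=s_{i'}$, a contradiction.

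Thus for almost every $y\in[1,R]^3$, one of at most $\binom{24}2=276$ pairs of nonzero components $u,v$ with different characters satisfies
\begin{equation}\label{eq:ratio}
\Bigl|\ln\Bigl|\frac{u(y)+v(y)}{u(y)-v(y)}\Bigr|\Bigr|\ge\frac17 .
\end{equation}
For each pair, negating a suitable coordinate turns $u+v$ into $\pm(u-v)$. Every nonzero univariate polynomial $g$ of degree at most $m$ satisfies
\[
\int_0^\infty\Bigl|\ln\Bigl|\frac{g(t)}{g(-t)}\Bigr|\Bigr|\frac{dt}t\le\frac{\pi^2m}2,
\]
because each complex root $\zeta\neq0$ contributes at most $\int_0^\infty\ln\frac{t+|\zeta|}{|t-|\zeta||}\frac{dt}t=\frac{\pi^2}2$. Sum the left side of Eq.~\eqref{eq:ratio} over all pairs, and integrate over $[1,R]^3$ against $dy/(y_1y_2y_3)$. This gives $\frac17\ln^3R\le138\pi^2m\ln^2R$, and so $m\ge10^{-4}\ln R$. \qed
\end{proof}

The second block multiplies the order of vanishing.

\begin{lemma}\label{lem:multiply}
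For each $n\ge2$ there is a block in $\reals^4$, with $O(n)$ cells and bit length $O(\log n)$, that turns $M$ into $nM$ for every $M$.
\end{lemma}

\begin{proof}
Lift the planar points $v_t=(2t,0)$ for $0\le t\le n$, $a_t=(2t-1,1)$ for $1\le t\le n$, and $(\pm1,4n)$ to the paraboloid $y_3=y_1^2+y_2^2$. Let $\Pi$ be the convex hull of the lifted points. It has $O(n)$ faces. The unit circle around $(2t-1,0)$ passes through $v_{t-1},v_t,a_t$ and has all the other points outside. So the lifts of these three points span a lower facet $T_t$ of $\Pi$, in the plane
\begin{equation}\label{eq:plane}
y_3=2(2t-1)y_1+1-(2t-1)^2 .
\end{equation}
The point $o=(0,3n)$ is interior to the projection of $\Pi$. Let $b$ be the midpoint of the vertical chord of $\Pi$ over $o$. Append a fourth coordinate $1$ to all lifted points and to $b$, keeping their names, and let $w=(0,0,-1,0)$.

Let $K$ be the cone over $\Pi$. Together with the cones $\cone(T,w)$ over the lower facets $T$, it tiles $K+\rp w$. The boundary of $K+\rp w$ is tiled by the cones over the other facets of $\Pi$, and by $\cone(e,w)$ for the edges $e$ that lie in exactly one lower facet. Adding the ray $\rp(-b)$ to each boundary piece completes a fan with $O(n)$ cells.

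The edge $v_{t-1}v_t$ lies over the boundary of the projection of $\Pi$. Hence $\cone(v_{t-1},v_t,w,a_t)$ and $\cone(v_{t-1},v_t,w,-b)$ are cells. In the plane, $a_t$ is interior to the triangle $v_{t-1}v_to$. Since $b$ lies strictly above the plane of $T_t$, the lifted $a_t$ is a combination of $v_{t-1},v_t,b,w$ with positive coefficients. So we may fuse these two cells into a cell $B_t$. Do this for all $t$, and let $B=B_1$.

Suppose that $q$ fits near $0$ and is $M$-flat at $K$. Every $B_t$ contains $\cone(w,-b)$, so the polynomials $q_{B_t}$ agree on the plane spanned by $w$ and $b$. The cell $B_t$ shares the facet over $T_t$ with $K$. Thus, on this plane, $q_K-q_B$ is divisible by the $M$-th power of the form of each $T_t$. These $n$ forms are pairwise nonproportional there, because the planes in Eq.~\eqref{eq:plane} have distinct heights over $o$. So the restriction of $q_K-q_B$ has order at least $nM$. \qed
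\end{proof}

A block controls only one difference of polynomials. The next lemma passes that control on to others.

\begin{lemma}\label{lem:sectors}
Let $q$ fit a fan in $\reals^2$ near $0$. Suppose that two adjacent sectors have total angle greater than $\pi$, and that the difference of their polynomials has order at least $M$. Then all differences have order at least $M$.
\end{lemma}

\begin{proof}
Suppose the least order of a difference is $m<M$. Subtract one of the polynomials from all of them, and pass to the parts of degree $m$. These binary forms fit the fan, agree on the two given sectors, and are not all equal. Extend the two sectors to a maximal run of consecutive sectors with the same form. Let $f\ne0$ be this form minus that of a sector adjacent to the run. Then $f\ge0$ on the run, and $f$ changes sign across one of its boundary rays. By homogeneity it also changes sign across the opposite ray. That ray is interior to the run, a contradiction. \qed
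\end{proof}

We now stack a block on a given fan. The essential point is that the existing cells are multiplied only by a constant, however large the block is.

\begin{lemma}\label{lem:stack}
Let $\Sigma$ be a fan with $k$ cells in a space $V$, and let $F$ be a cell with $f$ facets. Let $(\Lambda,K,B,b)$ be a block in $\reals^c$, $c\le4$, with $\lambda$ cells, that turns $M$ into $M'$. Then there is a fan $\Sigma'$ in $V\times\reals^c$ with at most $5k+O(\lambda f)$ cells such that:
\begin{enumerate}
\item[(a)] $F\times K$ is a cell of $\Sigma'$, and each cell of $\Sigma$ is the intersection of $V$ with a cell of $\Sigma'$;
\item[(b)] if $q$ fits $\Sigma'$ near $0$ and is $M$-flat at $F\times K$, then its restriction to $V$ fits $\Sigma$ near $0$ and is $M'$-flat at $F$.
\end{enumerate}
\end{lemma}

The restriction in (b) is well defined: if two cells of $\Sigma'$ contain the same cell of $\Sigma$, their polynomials agree on $V$.

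\begin{proof}
\emph{An auxiliary fan.} In $\reals\times\reals^c$, let $e=(1,0)$ and $z=-e-b$. For each cell $A$ of $\Lambda$ with $-b\notin A$, take the two cones $A^+=A+\rp e$ and $A+\rp z$. If $-b\in A$, take their union instead, which is the convex cone
\[
A^+=\{(t,y):\ y\in A,\ y-tb\in A\}.
\]
A facet $A'$ of such a cell $A$ yields the two facets $A'+\rp e$ and $A'+\rp z$ if $-b\notin A'$. If $-b\in A'$ it yields their union, and then the neighbor across $A'$ has been treated in the same way. So these cones form a fan.

The vector $-e=z+b$ is interior to the cell $K+\rp z$. Let $T$ be a simplicial facet of $K$, and let $g$ be the sum of the generators of $T+\rp z$. Star $K+\rp z$ at $z'=-e-\varepsilon g$ for a small $\varepsilon>0$. Now $-e$ is interior to the simplicial cell $T+\rp z+\rp z'$, which we star at $-e$. The resulting fan $\Gamma$ has $O(\lambda)$ cells. Exactly $c+1\le5$ of them contain $-e$. Each of these is a simplicial cone $H+\rp(-e)$ that does not contain $e$, where $H$ is the facet opposite $-e$.

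\emph{The fan $\Sigma'$.} Fix $u\in\mathrm{int}\,F$. Scale the forms $\ell_W$ of the facets $W$ of $F$ so that $\ell_W(u)=1$, and put $\tau(x)=\min_W\ell_W(x)$. Each $x\in V$ is uniquely the sum of a point of $\partial F$ and a multiple of $u$, namely $\tau(x)u$. Identify $e$ with $u$. Then the sets
\[
\partial F+G=\{(x,y):(\tau(x),y)\in G\},\qquad G\in\Gamma,
\]
tile $V\times\reals^c$. We divide each of them into convex cells:
\begin{enumerate}
\item[(i)] if $e\in G$, the set is the single cell $F+G$;
\item[(ii)] if $\pm e\notin G$, take the cells $W+G$ for the facets $W$ of $F$;
\item[(iii)] if $G=H+\rp(-e)$, take the cells $F'+H$ for the cells $F'\ne F$ of $\Sigma$.
\end{enumerate}
There are at most $5k+O(\lambda f)$ cells.

We check the facets. A cell of type (i) is defined by $(\ell_W(x),y)\in G$ for all $W$. So its facets have the form $F+G'$ for facets $G'\ni e$ of $G$, or $W+G'$ for facets $G'\not\ni e$. The cells of types (ii) and (iii) are direct sums, so their facets arise by replacing one summand with a facet of it. Each facet lies in a single other cell:
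\begin{itemize}
\item For $F+G'$ with $e\in G'$, the cell of $\Gamma$ across $G'$ also contains $e$.
\item For $F'+H'$ with $H'$ a facet of $H$, the cell of $\Gamma$ across $H'+\rp(-e)$ also contains $-e$.
\item A set $W+G'$ with $\pm e\notin G'$ lies in one cell on each side of $G'$. On a side of type (iii) we have $G'=H$, and that cell is $F'+H$ with $F'$ the neighbor of $F$ across $W$.
\item The remaining facets separate $W+G$ from $W'+G$ for adjacent facets of $F$, or $F'+H$ from $F''+H$ for adjacent cells other than $F$.
\end{itemize}
So $\Sigma'$ is a fan. Part (a) holds because $F+K^+=F\times K$ and $(F'+H)\cap V=F'$.

\emph{Flatness.} Let $q$ be as in (b). For each small $x\in F$, the polynomials $y\mapsto q_{F+A^+}(x,y)$, $A\in\Lambda$, fit $\Lambda$ near $0$ and are $M$-flat at $K$. Hence
\begin{equation}\label{eq:divides}
s^{M'}\ \text{ divides }\ (q_{F+K^+}-q_{F+B^+})(x,sb).
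\end{equation}
This holds on an open set of $x$, and so it holds identically in $x$.

Let $W$ be a facet of $F$, with neighbor $F'$, and let $x_0$ be a small point in the relative interior of $W$. For each $G\in\Gamma$, the set $x_0+G$ lies near $x_0$ in one cell of $\Sigma'$, namely $F+G$, $W+G$ or $F'+H$. The polynomials of these cells, translated by $x_0$, therefore fit $\Gamma$ near $0$.

Restrict them to the plane spanned by $e$ and $b$. Divide this plane into sectors, each within a cell of $\Gamma$, two of which are $\cone(e,b)\subseteq K^+$ and $\cone(e,z)\subseteq B^+$. Since $e+b+z=0$, these two have total angle greater than $\pi$. By Eq.~\eqref{eq:divides} and Lemma~\ref{lem:sectors}, all differences on the plane have order at least $M'$. Comparing sectors that contain $e$ and $-e$ shows that $t^{M'}$ divides $(q_F-q_{F'})(x_0+tu)$. As $x_0$ ranges over a relatively open subset of $W$, it follows that $\ell_W^{M'}$ divides $q_F-q_{F'}$. \qed
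\end{proof}

Iterating the construction answers Problem~\ref{problem} from below.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following complexes exist, with domain either the whole space or the standard simplex.
\begin{enumerate}
\item[(a)] For $d=3$ and $L\ge C$, a complex with $17$ cells, bit length at most $L$, and $\deg^*P\ge L/C$.
\item[(b)] For $d\ge8$, $k\ge C^d$ and $L\ge Cd\log k$, a complex with at most $k$ cells, bit length at most $L$, and $\deg P\ge k^{d/40}L$.
\end{enumerate}
\end{theorem}

\begin{proof}
All our arguments concern a neighborhood of the apex of a fan. So we may move the apex to the barycenter of the simplex and intersect the fan with the simplex, which adds $O(\log d)$ bits. Part (a) now follows from Lemma~\ref{lem:bits}, since a nonzero polynomial has degree at least its order.

For (b), let $r=\lfloor d/4\rfloor-1\ge d/11$. Let $\Sigma_0$ consist of the two half-lines of $V_0=\reals$, with $F_0=\rp$. Apply Lemma~\ref{lem:stack} $r$ times with the block of Lemma~\ref{lem:multiply}, and then once with the block of Lemma~\ref{lem:bits}, each time taking $F_{j+1}=F_j\times K$. This gives fans $\Sigma_j$ in spaces $V_0\subset\dots\subset V_{r+1}$, where $\dim V_{r+1}=4r+4\le d$. The cell $F_j$ has $O(jn+1)$ facets. So the numbers of cells satisfy $k_{j+1}\le5k_j+O((j+1)n^2)$, and $k_{r+1}=O(5^rn^2)$.

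Next we bound the bit length. The fans $\Gamma$ have dimension at most five, and they can be built with $O(\log n)$ bits, or $O(\log R)$ bits in the last step. With $u=(1,b,\dots,b)$, each form $\ell_W$ has $O(\log n)$ bits. The inequalities of cells of types (i) and (ii) involve only these data. In type (iii), $H$ spans the graph of a linear function $t=\psi(y)$, and an old form $\ell(x)$ becomes $\ell(x)-\ell(u)\psi(y)$. This adds $O(\log(nd))$ bits, or $O(\log(ndR))$ bits in the last step. The total is $O(d\log(nd)+\log R)$.

Let $q$ represent $\Sigma_{r+1}$ near $0$, and put $M=\lceil10^{-4}\ln R\rceil$. By Lemma~\ref{lem:stack}(b), the restriction of $q$ to $V_r$ is $M$-flat at $F_r$. Its restriction to $V_{r-1}$ is then $nM$-flat at $F_{r-1}$, and so on. On $V_0$, the difference of the polynomials of the two half-lines is divisible by $x^{n^rM}$. By Lemma~\ref{lem:stack}(a), each half-line is the entire intersection of $V_0$ with a cell of $\Sigma_{r+1}$. Since $q$ is a representation, this difference is nonzero. Hence $q$ has degree at least
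\begin{equation}\label{eq:lower}
10^{-4}\,n^r\ln R .
\end{equation}
Taking the product with $\reals^{d-4r-4}$ preserves this bound.

Finally, choose $n=\lfloor k^{1/3}\rfloor$, and let $\log R$ be a small constant multiple of $L$. For large $C$, the complex has at most $k$ cells and bit length at most $L$, and the bound~\eqref{eq:lower} is at least $k^{d/40}L$. \qed
\end{proof}

In the range of Theorem~\ref{thm:lower}(b), the worst-case degree is thus $k^{\Theta(d)}L$. For $d=\Theta(\log k)$ and $L=\Theta(\log^2k)$, the complex has a description of size $N=k^{O(1)}$ and degree $N^{\Omega(\log N)}$. By Theorem~\ref{thm:generic}, its generic degree is $N^{O(1)}$.

\section{Applications to Information Elicitation}\label{sec:applications}

\subsubsection*{Property Elicitation.}
Let $\mathcal O$ be a set of $d+1$ outcomes, and identify the distributions on $\mathcal O$ with the standard simplex in $\reals^d$. A cell complex $P$ in this simplex is a multiple-choice question, in which answer $i$ is correct for $p$ when $p\in P_i$. In the model of~\cite{cfmw}, an agent reports $i$, outcomes $o_1,\dots,o_m$ are drawn independently from $p$, and the agent receives $S(i,o_1,\dots,o_m)$. The score $S$ \emph{elicits} $P$ if, for every $p$, the answers with the largest expected score are exactly the correct ones.

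The expected score of each answer is a polynomial of degree at most $m$ in $p$. Every such polynomial arises in this way: homogenize it using $\sum_op(o)=1$, and note that a monomial of degree $m$ is the probability of one sequence of outcomes. So $\deg P$ is the least number of observations that elicits $P$, and our theorems read as follows.

\begin{corollary}
Every cell complex in the simplex with $k$ answers and bit length $L$ is elicitable with $k^{O(d)}L$ observations. In the range of Theorem~\ref{thm:lower}(b), some require $k^{\Omega(d)}L$. For four outcomes and $17$ answers, the worst case is $\Theta(L)$.
\end{corollary}

In particular, the numbers of outcomes and answers do not by themselves bound the number of observations. The precision with which the question is posed enters linearly.

\subsubsection*{Elicitation up to Indifference.}
A designer may accept a slightly weaker guarantee. Correct answers must still be optimal for every $p$, but for $p$ in a null set an incorrect answer may tie with them. The least number of observations is then $\deg^*P$. By Theorem~\ref{thm:generic}, it is polynomial in the size of the question for any number of outcomes, and the exceptional distributions lie in at most $\binom k2$ hyperplanes. The superpolynomial cost in Theorem~\ref{thm:lower}(b) is therefore the cost of making incentives strict on these hyperplanes. The linear cost in $L$ remains under the weaker guarantee, by Theorem~\ref{thm:lower}(a).

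\section{Conclusion}\label{sec:conclusion}

We have measured the distance of a cell complex from a power diagram by the degree of the polynomials that describe it. The worst case is $k^{\Theta(d)}L$ in the stated range, and it drops to at most $(kd)^{O(1)}L$ when ties on a null set are ignored. In both cases the linear dependence on $L$ is optimal.

Several gaps remain. For fixed $d$, taking $n$ of order $\sqrt k$ in the bound~\eqref{eq:lower} places the exponent of $k$ between $d/8-O(1)$ and $2d+O(1)$. When $d$ is much larger than $\log k$, our lower bound stays at $k^{\Omega(\log k)}L$, and we do not know whether the degree can be exponential in the input size. In the plane, we do not know whether the degree is bounded in terms of $k$ alone. Finally, our bounds concern only the degree. The scores we construct may separate correct from incorrect answers by very little, and a practical design would have to control that gap as well.

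\end{document}
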